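\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Linear convergence of the augmented Lagrangian method with exact multipliers for composite $\ell_0$-$\ell_2$ regularization with any matrix and any penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ren and Xiao introduced an augmented Lagrangian method with exact multipliers for minimizing $f(u)+\lambda\|Wu\|_0+\frac\beta2\|Wu\|^2$ with a least-squares term $f$. Their linear rate requires $W$ to have full row rank. For other matrices they show that accumulation points are KKT points, provided that the penalty is large, the iterates are bounded, and the entries of $Wu^k$ avoid an interval around the threshold. We remove these hypotheses. For every matrix $W$ and every penalty $\rho>0$, the closed-form iteration converges linearly to a local minimizer once its proximal parameter is at least $c(W)(L+\rho)^2/\rho$, where $L$ is a Lipschitz constant for the gradient of the smooth part. This bound does not involve the observations, $\lambda$ or the starting point. Under the same bound, the support freezes and the KKT residual tends to zero for every $L$-smooth term that is bounded below, convex or not. For this class the order $(L+\rho)^2/\rho$ is sharp. We also prove linear convergence, for arbitrary $W$, of the version that solves the support subproblem exactly, in the parameter range of Ren and Xiao.
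\end{abstract}

\noindent{\bf Keywords.} Exact multipliers, composite $\ell_0$ regularization, rank deficiency, support identification, linear convergence.

\medskip
\noindent{\bf AMS subject classifications.} 65F22, 65K05, 90C26.

\section{Introduction}\label{sec:1}
Solutions of inverse problems are often sparse only after a linear transformation. A piecewise constant image, for instance, has many nonzero pixels but few nonzero differences. To promote such sparsity together with smoothness, Song et al.\ \cite{SL20} studied the model
\begin{equation}\label{P}
\min_{u\in\R^n}\;F(u):=q(u)+\lambda\|Wu\|_0,\qquad q(u):=f(u)+\frac\beta2\|Wu\|^2 .
\end{equation}
Here $0\ne W\in\R^{m\times n}$ and $\lambda>0$, and we allow $\beta\ge0$. Common choices of $W$, such as two-dimensional gradients and redundant frames, have linearly dependent rows.

Dependent rows are an obstacle for most convergence theory. The analysis of nonconvex ADMM by Li and Pong \cite{LP15} relies on a surjective linear map and a large penalty. Penalty decomposition \cite{LZ13} increases the penalty and gives information about accumulation points, as does the analysis in \cite{SL20}. Two recent papers treat convex losses that may be nonsmooth. Bian, Tao and Wu \cite{BTW26} obtain convergence to a strong local minimizer, with $O(1/k)$ rates, for a matrix of full row rank. Zhang, Xiu and Qi \cite{ZXQ26} avoid rank conditions by passing to a dual problem. Their dual sequence converges, linearly under an error bound, and their primal accumulation points are local minimizers.

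The closest work is that of Ren and Xiao \cite{RX26}, where $f(u)=\frac12\|Au-b\|^2$. They replace the usual multiplier update by a least-squares solution of the stationarity equation, a device that goes back to Fletcher \cite{F70}. For full row rank, bounded sequences of their first algorithm converge linearly \cite[Theorem 3.11]{RX26}. For general $W$, accumulation points of their second algorithm are KKT points \cite[Theorem 3.16]{RX26}. Besides conditions on the penalty $\rho$ and the proximal parameters $t_k\le\rho$, the latter theorem makes three assumptions about the sequence itself. The sequence must be bounded. The penalty must exceed $mM^2/\lambda$, where $M$ bounds the multipliers along the sequence. Finally, the numbers $|(Wu^k)_i|$ must eventually avoid the interval
\begin{equation}\label{gap}
\Big(\frac{-M+\sqrt{M^2+\rho\lambda/m}}{\rho},\ \frac{M+\sqrt{M^2+2\rho(m+1)\lambda}}{\rho}\Big).
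\end{equation}
These assumptions reduce their combinatorial support subproblem to hard thresholding.

We prove linear convergence for arbitrary $W$ without these three assumptions. Once they are dropped, thresholding and exact minimization are different methods, and we treat both. Our main result, Theorem \ref{thm:main}, concerns thresholding. It holds for \emph{every} $\rho>0$, with a proximal parameter that depends only on $\rho$, $W$ and the Lipschitz constant $L$ of $\nabla q$. It bounds the number of support changes for nonconvex $q$, gives convergence of the whole sequence for convex $q$ with attained minima, and gives an explicit linear rate for every least-squares problem. Theorem \ref{thm:mono} gives the linear rate for the second algorithm of \cite{RX26} as it is stated there. Theorem \ref{thm:sharp} shows that the parameter bound in the main result has the right order in $L$ and $\rho$.

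The freedom in $\rho$ comes from the orthogonality of the optimality and feasibility parts of the step. This mechanism is known from landing methods for a fixed constraint manifold \cite{AP22,GV22}; see \cite{GF26} for their relation to least-squares multipliers. Our difficulty is that the constraints may change at every iteration, and the merit function of \cite{RX26} may jump upward when they do. We therefore measure progress on the sum of all constraint subspaces visited during a long block of iterations.

Our notation is as follows. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_S^2=\ip{x}{Sx}$, and $[m]=\{1,\dots,m\}$. For $C\subseteq[m]$, the matrix $W_C$ consists of the \emph{rows} of $W$ indexed by $C$, and $N_C=\ker W_C$, with $N_\emptyset=\R^n$. The orthogonal projector onto $N_C$ is $Q_C$. We put $P_C=I-Q_C=W_C^\dagger W_C$, $G_C=W_C^\top W_C$, $G=W^\top W$ and $w=\|W\|$. If $\sigma\in(0,w]$ is the least nonzero singular value among all the matrices $W_C$, then
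\begin{equation}\label{sigma}
\sigma^2\|P_Cu\|\le\sigma\|W_Cu\|\le\|G_Cu\| .
\end{equation}

Section \ref{sec:2} describes the two versions of the method, and Section \ref{sec:3} proves their convergence. Section \ref{sec:4} contains the lower bound, and Section \ref{sec:5} records the limits of the results.

\section{Augmented Lagrangian method with exact multipliers}\label{sec:2}
After splitting $y=Wu$, the KKT conditions of \eqref{P} read
\begin{equation}\label{KKT}
\nabla q(u)+W^\top z=0,\qquad y=Wu,\qquad y_iz_i=0\quad(i\in[m]).
\end{equation}
We call $u$ a KKT point if such $y$ and $z$ exist. Given $\rho>0$, put $\theta=\sqrt{2\lambda/\rho}$. Following the terminology of \cite{BTW26}, a KKT point or local minimizer $u$ is \emph{$\theta$-strong} if every nonzero entry of $Wu$ has modulus at least $\theta$.

For $C\subseteq[m]$, define $y=y(u,C)$ and the exact multiplier $z=z(u,C)$ by
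\[
y_C=0,\quad z_C=-(W_C^\top)^\dagger\nabla q(u),\qquad y_i=(Wu)_i,\quad z_i=0\quad(i\notin C).
\]
They satisfy
\begin{equation}\label{yz}
W^\top z(u,C)=-P_C\nabla q(u),\qquad W^\top\big(Wu-y(u,C)\big)=G_Cu .
\end{equation}

\subsection{The thresholding version}
Let
\[
\psi_C(u)=\frac\rho2\|W_Cu\|^2+\lambda(m-|C|),\qquad \cT(u)=\{i:|(Wu)_i|\le\theta\}.
\]
The set $\cT(u)$ minimizes $\psi_C(u)$ over all $C\subseteq[m]$.

\begin{algo}[Exact multipliers with hard thresholding]\label{alg:T}\
\begin{description}
\item[\rm Step 0.] Fix $\rho>0$, proximal parameters $t_k>0$ and a point $u^0$. Set $C^0=\{i:(Wu^0)_i=0\}$ and $k=0$.
\item[\rm Step 1.] With $y^k=y(u^k,C^k)$ and $z^k=z(u^k,C^k)$, set
\begin{equation}\label{ustep}
u^{k+1}=\argmin_u\Big\{q(u)+\ip{Wu-y^k}{z^k}+\frac\rho2\|Wu-y^k\|^2+\frac{t_k}2\|u-u^k\|^2\Big\}.
\end{equation}
\item[\rm Step 2.] Set $C^{k+1}=\cT(u^{k+1})$, increase $k$ by one, and return to Step 1.
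\end{description}
\end{algo}

Steps 0 and 1 are those of \cite[Algorithm 2.2]{RX26}. Since $\theta$ lies in \eqref{gap}, Step 2 agrees with the closed formula \cite[(3.6)]{RX26} wherever that formula is defined.

\subsection{The monotone version}
Substituting the exact multiplier into the augmented Lagrangian leads to the function
\[
h_C(u)=q(u)-\ip{P_Cu}{\nabla q(u)}+\psi_C(u).
\]

\begin{algo}[Exact multipliers with a monotone support step]\label{alg:M}
Run Algorithm \ref{alg:T}, but in Step 2 choose any set $C^{k+1}$ such that
\begin{equation}\label{mono}
h_{C^{k+1}}(u^{k+1})\le\min\big\{h_{C^k}(u^{k+1}),\ h_{\cT(u^{k+1})}(u^{k+1})\big\}.
\end{equation}
\end{algo}

A comparison of two sets is enough to meet \eqref{mono}. Exact minimization meets it too. Indeed, if $C$ is the zero set of $y$, the merit function of \cite[Section 2.2]{RX26} equals
\[
h(u,y)=h_C(u)+\frac\rho2\sum_{i\notin C}\big((Wu)_i-y_i\big)^2 .
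\]
Its infimum over the vectors with zero set $C$ is $h_C(u)$. A global minimizer in $y$ is therefore of the form $y(u,C)$, where its zero set $C$ minimizes $h_C(u)$. Thus every run of \cite[Algorithm 2.2]{RX26} is a run of Algorithm \ref{alg:M}.

\section{Convergence analysis}\label{sec:3}
Write $q_C^*=\inf_{N_C}q$. We always assume (H1) below, and use (H2) or (H3) only where stated.
\begin{description}
\item[\rm(H1)] $q$ is bounded below and $\nabla q$ is $L$-Lipschitz, with $L>0$.
\item[\rm(H2)] $q$ is convex and attains its minimum on every $N_C$.
\item[\rm(H3)] There is $\mu>0$ such that $\|Q_C\nabla q(x)\|^2\ge2\mu(q(x)-q_C^*)$ for all $C$ and all $x\in N_C$.
\end{description}
Condition (H3) is the Polyak--{\L}ojasiewicz inequality on each $N_C$.

All three conditions hold for $f(u)=\frac12\|Au-b\|^2$ with arbitrary $A$ and $b$. Indeed, on each of the finitely many subspaces $N_C$, the function $q$ is a nonnegative convex quadratic. It attains its minimum there and satisfies the inequality in (H3) with the least positive eigenvalue of its Hessian, or with any $\mu$ if it is constant. If $\beta>0$, the kernel of $H=A^\top A+\beta G$ lies in every $N_C$. In that case we may take $L=\|H\|$, and $\mu$ may be the least positive eigenvalue of $H$.

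\subsection{The subproblem and a frozen support}
Abbreviate $P_{C^k},Q_{C^k},G_{C^k}$ to $P_k,Q_k,G_k$. Put $g^k=\nabla q(u^k)$, $d^k=u^{k+1}-u^k$ and
\[
\delta_k=\|d^k\|,\quad \nu_k=\|P_kd^k\|,\quad p_k=\|P_ku^k\|,\quad a_k=\|W_{C^k}u^k\|,\quad \xi_k=\rho\|G_ku^k\| .
\]
The two terms of the residual $r^k=Q_kg^k+\rho G_ku^k$ are orthogonal. Together with \eqref{sigma}, this gives
\begin{equation}\label{res}
\|r^k\|^2=\|Q_kg^k\|^2+\xi_k^2,\qquad \rho\sigma^2p_k\le\rho\sigma a_k\le\xi_k .
\end{equation}
Since $Q_kg^k=\nabla q(u^k)+W^\top z^k$, $a_k=\|Wu^k-y^k\|$ and $y_i^kz_i^k=0$, the norm of $r^k$ controls the violation of \eqref{KKT}. We also set
\[
B=L+\rho w^2,\qquad \kappa=\frac{B}{\rho\sigma^2}\ge1+\frac{L}{\rho\sigma^2}.
\]

\begin{lemma}\label{lem:step}
If $t_k>L$, then \eqref{ustep} has a unique solution, and
\begin{equation}\label{opt}
t_kd^k+r^k+e^k=0,\qquad e^k:=g^{k+1}-g^k+\rho Gd^k .
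\end{equation}
Equivalently, with $S_k=t_kI+\rho(G-G_k)\succeq t_kI$,
\begin{equation}\label{opt2}
S_kd^k+\rho G_ku^{k+1}+g^{k+1}-P_kg^k=0 .
\end{equation}
Moreover, $\|e^k\|\le B\delta_k$ and
\begin{equation}\label{rd}
\ip{r^k}{d^k}\le-(t_k-L)\delta_k^2,\qquad (t_k-L)\delta_k\le\|r^k\|\le(t_k+B)\delta_k .
\end{equation}
For least squares, $d^k=-(H+\rho G+t_kI)^{-1}r^k$.
\end{lemma}
\begin{proof}
The objective in \eqref{ustep} is strongly convex. By \eqref{yz}, its optimality condition is \eqref{opt}, which rearranges to \eqref{opt2}. The Lipschitz bound gives $\|e^k\|\le B\delta_k$ and $\ip{e^k}{d^k}\ge-L\delta_k^2$, and these imply \eqref{rd}. For least squares, $g^{k+1}-g^k=Hd^k$.
\end{proof}

The next lemma applies to both algorithms once the index set has stopped changing.

\begin{lemma}\label{lem:frozen}
Suppose that $t_k\ge2L$, $\sum_k\|r^k\|^2<\infty$, $C^k=C$ for all large $k$, and $\liminf_k|(Wu^k)_i|\ge\theta$ for $i\notin C$.

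{\rm(i)} Every accumulation point $u^*$ of $\{u^k\}$ is a $\theta$-strong KKT point, and $C$ is the zero set of $Wu^*$.

{\rm(ii)} If {\rm(H2)} holds and $t_k$ is constant, then $(u^k,y^k,z^k)$ converges, and $\lim u^k$ is a $\theta$-strong local minimizer of $F$.

{\rm(iii)} Suppose that there are a function $V$ with $V(u)\ge q(Q_Cu)$ and constants $\Lambda>\hat\mu>0$ such that, for all large $k$,
\begin{equation}\label{V}
\Lambda\big(V(u^k)-V(u^{k+1})\big)\ge\max\big\{\|r^k\|^2,\ \hat\mu\,(V(u^k)-q_C^*)\big\}.
\end{equation}
Then the conclusion of {\rm(ii)} holds, and the distance from $(u^k,y^k,z^k)$ to its limit is $O((1-\hat\mu/\Lambda)^{k/2})$.
\end{lemma}
\begin{proof}
(i) By \eqref{res}, $W_Cu^*=0$ and $Q_C\nabla q(u^*)=0$. Hence \eqref{KKT} holds with $z=z(u^*,C)$. The entries of $Wu^*$ outside $C$ have modulus at least $\theta$ by assumption.

If such a point $u^*$ minimizes $q$ on $N_C$, it is a local minimizer of $F$. To see this, take $u$ so close to $u^*$ that $q(u)>q(u^*)-\lambda$ and $(Wu)_i\ne0$ for $i\notin C$. If $u\in N_C$, then $q(u)\ge q(u^*)$ and $\|Wu\|_0=\|Wu^*\|_0$. Otherwise $\|Wu\|_0\ge\|Wu^*\|_0+1$. In both cases $F(u)\ge F(u^*)$. As $y(\cdot,C)$ and $z(\cdot,C)$ are Lipschitz, it remains to prove that $u^k$ converges to a minimizer of $q$ on $N_C$, at the stated rate in (iii).

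(ii) Let $\bar u$ be any such minimizer, and put $\bar g^k=g^k-\nabla q(\bar u)$. For large $k$, the matrix $S=S_k$ is constant. Since $\nabla q(\bar u)=P_C\nabla q(\bar u)$, equation \eqref{opt2} becomes
\[
Sd^k+\rho G_Cu^{k+1}+\bar g^{k+1}=P_C\bar g^k .
\]
Take the inner product with $x=u^{k+1}-\bar u$. We have
\begin{gather*}
\ip{Sd^k}{x}\ge\tfrac12\|x\|_S^2-\tfrac12\|u^k-\bar u\|_S^2,\qquad \ip{G_Cu^{k+1}}{x}\ge0,\\
\ip{\bar g^{k+1}}{x}\ge\tfrac1L\|\bar g^{k+1}\|^2,\qquad
\ip{P_C\bar g^k}{x}\le\tfrac1L\|\bar g^k\|^2+\tfrac L4p_{k+1}^2 .
\end{gather*}
The third inequality is the cocoercivity of the gradient of a smooth convex function \cite[Theorem 2.1.5]{N04}. Thus $\Phi_k=\frac12\|u^k-\bar u\|_S^2+\frac1L\|\bar g^k\|^2$ satisfies $\Phi_{k+1}\le\Phi_k+\frac L4p_{k+1}^2$. Because $\sum p_k^2<\infty$, the sequence $\Phi_k$ converges, so $\{u^k\}$ has an accumulation point $u^*$. By (i) and convexity, $u^*$ minimizes $q$ on $N_C$. Choosing $\bar u=u^*$ now gives $\Phi_k\to0$.

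(iii) By \eqref{V}, the nonnegative numbers $V(u^k)-q_C^*$ eventually contract by the factor $1-\hat\mu/\Lambda$. Also $L^2\delta_k^2\le\|r^k\|^2\le\Lambda(V(u^k)-q_C^*)$. Summing the steps shows that $u^k\to u^*$ at the stated rate. Finally, $u^*\in N_C$ and $q(u^*)=\lim q(Q_Cu^k)\le\lim V(u^k)=q_C^*$.
\end{proof}

\subsection{Convergence analysis of Algorithm \ref{alg:T}}
We need one more constant depending only on $W$. Let $\gamma\ge1$ be such that, for every nonempty family $\mathcal F$ of subsets of $[m]$, the orthogonal projector $E$ onto $\sum_{C\in\mathcal F}N_C$ satisfies
\begin{equation}\label{gamma}
\|Ex\|\le\gamma\max_{C\in\mathcal F}\|Q_Cx\|\qquad(x\in\R^n).
\end{equation}
Such a constant always exists. The maximum is a norm on the range of $E$, it is unchanged when $x$ is replaced by $Ex$, and there are finitely many families. Regularity constants of this kind are familiar from the study of unrestricted products of projections \cite{GT19}.

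In this subsection $t_k\equiv t$, where
\begin{equation}\label{t}
t\ \ge\ 400\,\gamma^2\kappa B\ =\ 400\,\gamma^2\,\frac{(L+\rho w^2)^2}{\rho\sigma^2}.
\end{equation}
The first lemma controls the constraint violation without any bound on the gradient or the multiplier.

\begin{lemma}\label{lem:psi}
For every $k$,
\begin{equation}\label{psi}
2t\big(\psi_{C^k}(u^{k+1})-\psi_{C^k}(u^k)\big)\le B^2\delta_k^2-\xi_k^2-\tfrac12t^2\nu_k^2 .
\end{equation}
\end{lemma}
\begin{proof}
Applying $P_k$ to \eqref{opt} removes $Q_kg^k$ and leaves $tP_kd^k+\rho G_ku^k=-P_ke^k$. Squaring gives
\[
2t\ip{\rho G_ku^k}{d^k}\le B^2\delta_k^2-\xi_k^2-t^2\nu_k^2 .
\]
The left side of \eqref{psi} equals $2t\ip{\rho G_ku^k}{d^k}+t\rho\|W_{C^k}P_kd^k\|^2$. Its last term is at most $tB\nu_k^2\le\frac12t^2\nu_k^2$.
\end{proof}

The second lemma describes $q$ after projection onto any subspace that contains the current constraint subspace.

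\begin{lemma}\label{lem:proj}
Let $E$ be the orthogonal projector onto a subspace containing $N_{C^k}$. Then
\begin{align}
q(Eu^{k+1})-q(Eu^k)&\le-\big(t-\tfrac32L\big)\delta_k^2+\kappa\xi_k\delta_k+\ip{Eg^k}{P_kd^k},\label{inside}\\
|q(Eu^k)-q(Q_ku^k)|&\le\|Eg^k\|\,p_k+Lp_k^2 .\label{jump}
\end{align}
\end{lemma}
\begin{proof}
We have $EQ_k=Q_k$ and $\|u^k-Eu^k\|\le p_k$. By smoothness,
\[
q(Eu^{k+1})-q(Eu^k)\le\ip{g^k}{Ed^k}+Lp_k\delta_k+\tfrac L2\delta_k^2 .
\]
Here $\ip{g^k}{Ed^k}=\ip{Q_kg^k}{d^k}+\ip{Eg^k}{P_kd^k}$. By \eqref{rd},
\[
\ip{Q_kg^k}{d^k}=\ip{r^k-\rho G_ku^k}{d^k}\le-(t-L)\delta_k^2+\xi_k\delta_k .
\]
Since $\xi_k+Lp_k\le\kappa\xi_k$, this proves \eqref{inside}.

The segment from $Q_ku^k$ to $Eu^k$ stays within distance $p_k$ of $u^k$, so along it $\nabla q$ differs from $g^k$ by at most $Lp_k$. Its displacement is $EP_ku^k$, of norm at most $p_k$. Integrating along the segment proves \eqref{jump}.
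\end{proof}

The following estimate is the central step. We keep $E$ fixed during a block of iterations, so that a jump \eqref{jump} is paid only once per block, however often $C^k$ changes. The endpoints of the blocks are chosen by averaging over all offsets, as in the shifting argument of \cite{HM85}.

\begin{lemma}\label{lem:key}
Put $\Delta=q(u^0)-\inf q$ and $Z_*^2=2\Delta/t+4t\lambda m/B^2$. The iterates of Algorithm \ref{alg:T} satisfy
\[
\sum_{k\ge0}\delta_k^2\le Z_*^2,\qquad \sum_{k\ge0}\xi_k^2\le B^2Z_*^2 .
\]
\end{lemma}
\begin{proof}
Fix $K\ge1$, and let $D^2=\sum_{k<K}\delta_k^2$ and $Z^2=D^2+2t\lambda m/B^2$. Step 2 ensures $0\le\psi_{C^{k+1}}(u^{k+1})\le\psi_{C^k}(u^{k+1})$, and Step 0 ensures $\psi_{C^0}(u^0)\le\lambda m$. Summing \eqref{psi} and using \eqref{res}, we obtain
\begin{equation}\label{sums}
\sum_{k<K}\xi_k^2\le B^2Z^2,\qquad \sum_{k<K}\nu_k^2\le\frac{2B^2Z^2}{t^2},\qquad \sum_{k<K}p_k^2\le\kappa^2Z^2 .
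\end{equation}

\emph{Choice of blocks.} Let $T=\lceil(24\gamma\kappa)^2\rceil$, so that $24\gamma\kappa\le\sqrt T\le24.1\gamma\kappa$. Some residue class modulo $T$ carries at most the fraction $1/T$ of the last sum in \eqref{sums}. List its members in $\{1,\dots,K-1\}$ as $k_1<\dots<k_{J-1}$, and put $k_0=0$ and $k_J=K$. Then
\begin{equation}\label{ends}
k_{j+1}-k_j\le T,\qquad \sum_{j=1}^{J-1}p_{k_j}^2\le\frac{\kappa^2Z^2}{T}.
\end{equation}
For $0\le j<J$, let $I_j=\{k:k_j\le k\le k_{j+1},\ k<K\}$. Let $E_j$ be the orthogonal projector onto $\sum_{k\in I_j}N_{C^k}$, and set
\[
\Gamma_j=\max_{k\in I_j}\|E_jg^k\|,\qquad D_j^2=\sum_{k\in I_j}\delta_k^2 .
\]

\emph{The projected gradients.} For $k,l\in I_j$, relations \eqref{res}, \eqref{rd} and \eqref{t} give
\[
\|Q_lg^k\|\le\|r^l\|+L\|u^k-u^l\|\le(t+B+L\sqrt T)D_j\le2tD_j .
\]
Hence $\Gamma_j\le2\gamma tD_j$ by \eqref{gamma}. Each index belongs to at most two of the sets $I_j$, so
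\begin{equation}\label{Gam}
\sum_{j<J}\Gamma_j^2\le8\gamma^2t^2Z^2 .
\end{equation}

\emph{Telescoping.} Since $u^0\in N_{C^0}$, we have $E_0u^0=u^0$. Therefore
\begin{align*}
-\Delta\le q(E_{J-1}u^K)-q(E_0u^0)
={}&\sum_{j<J}\ \sum_{k_j\le k<k_{j+1}}\big[q(E_ju^{k+1})-q(E_ju^k)\big]\\
&+\sum_{j=1}^{J-1}\big[q(E_ju^{k_j})-q(E_{j-1}u^{k_j})\big].
\end{align*}
Apply \eqref{inside} to the first sum. In the second sum $k_j\in I_{j-1}\cap I_j$, so \eqref{jump} applies to both projectors. We find
\[
tD^2\le\Delta+X_1+X_2+X_3+X_4,
\]
where the four terms are bounded by the Cauchy--Schwarz inequality and \eqref{sums}--\eqref{Gam}:
\begin{align*}
X_1&=\tfrac32LD^2+\kappa\sum_{k<K}\xi_k\delta_k\le\tfrac52\kappa BZ^2,\\
X_2&=\sum_{j<J}\Gamma_j\sum_{k_j\le k<k_{j+1}}\nu_k
 \le\sqrt T\cdot\sqrt8\,\gamma tZ\cdot\frac{\sqrt2BZ}{t}\le97\gamma^2\kappa BZ^2,\\
X_3&=2L\sum_{j=1}^{J-1}p_{k_j}^2\le\frac{2L\kappa^2Z^2}{T}\le\tfrac12BZ^2,\\
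X_4&=\sum_{j=1}^{J-1}(\Gamma_{j-1}+\Gamma_j)p_{k_j}
 \le2\sqrt8\,\gamma tZ\cdot\frac{\kappa Z}{\sqrt T}\le\tfrac14tZ^2 .
\end{align*}
By \eqref{t}, $X_1+X_2+X_3\le100\gamma^2\kappa BZ^2\le\frac14tZ^2$. Thus $tD^2\le\Delta+\frac12tZ^2$, which is equivalent to $Z^2\le Z_*^2$. As $K$ was arbitrary, the lemma follows from $D\le Z$ and \eqref{sums}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)}. Let $W\ne0$, $\rho>0$, $\lambda>0$ and $u^0$ be arbitrary, and run Algorithm \ref{alg:T} with $t_k\equiv t$ satisfying \eqref{t}.

{\rm(i)} The support of $y^k$ changes at most
\[
N_*=1+\frac{q(u^0)-\inf q}{40\lambda}+\frac{18\,m\,t}{\rho\sigma^2}
\]
times. Moreover, $\sum_k\|r^k\|^2\le2t^2Z_*^2$, and every accumulation point of $\{u^k\}$ is a $\theta$-strong KKT point.

{\rm(ii)} Under {\rm(H2)} or {\rm(H3)}, the sequence $(u^k,y^k,z^k)$ converges to a solution $(u^*,y^*,z^*)$ of \eqref{KKT}, and $u^*$ is a $\theta$-strong local minimizer of \eqref{P}.

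{\rm(iii)} Under {\rm(H3)}, and in particular for every least-squares term $f$, there is $c>0$ such that
\[
\|(u^k,y^k,z^k)-(u^*,y^*,z^*)\|\le c\Big(1-\frac{\min\{\mu,\rho\sigma^2\}}{3t}\Big)^{k/2}\qquad(k\ge0).
\]
\end{theorem}
\begin{proof}
The bound on the residuals follows from Lemma \ref{lem:key} and \eqref{rd}. The zero set of $y^k$ is $C^k$. Suppose that $C^{k+1}\ne C^k$ for some $k\ge1$. If $i\in C^k\setminus C^{k+1}$, then $\theta<|(Wu^{k+1})_i|\le a_k+w\delta_k$. If $i\in C^{k+1}\setminus C^k$, then $\theta<|(Wu^k)_i|\le a_{k+1}+w\delta_k$. In either case
\[
\theta<a_k+a_{k+1}+w\delta_k .
\]
By Lemma \ref{lem:key}, \eqref{res} and $w\le B/(\rho\sigma)$, the sequence on the right has $\ell_2$ norm at most $3BZ_*/(\rho\sigma)$. The number of such $k$ is therefore at most
\[
\frac{9B^2Z_*^2}{\rho^2\sigma^2\theta^2}=\frac{9\kappa B}{t}\cdot\frac\Delta\lambda+\frac{18mt}{\rho\sigma^2}\le N_*-1 .
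\]
Thus $C^k$ is eventually constant, and Step 2 gives $|(Wu^k)_i|>\theta$ outside $C^k$. Parts (i) and (ii) of Lemma \ref{lem:frozen} prove (i), as well as (ii) under (H2).

Now assume (H3), and put $\hat\mu=\min\{\mu,\rho\sigma^2\}$. For any $k$, let $C=C^k$ and
\[
V(u)=q(Q_Cu)+2\kappa^2\rho\|W_Cu\|^2 .
\]
Use \eqref{inside} with $E=Q_k$, for which its last term vanishes, and use $\kappa\xi_k\delta_k\le\frac t4\delta_k^2+\kappa^2\xi_k^2/t$. Adding $2\kappa^2/t$ times \eqref{psi} gives
\begin{equation}\label{Vdec}
V(u^k)-V(u^{k+1})\ge\Big(\frac{3t}4-\frac{3L}2-\frac{2\kappa^2B^2}{t}\Big)\delta_k^2+\frac{\kappa^2\xi_k^2}{t}
\ge\frac{\|r^k\|^2+3\kappa^2\xi_k^2}{3t},
\end{equation}
where the last step uses \eqref{t} and \eqref{rd}. On the other hand, (H3) at $Q_Cu^k$ and \eqref{res} give
\begin{equation}\label{Vgap}
V(u^k)-q_C^*\le\frac{(\|Q_kg^k\|+Lp_k)^2}{2\mu}+\frac{2\kappa^2\xi_k^2}{\rho\sigma^2}
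\le\frac{\|r^k\|^2+3\kappa^2\xi_k^2}{\hat\mu}.
\end{equation}
So \eqref{V} holds with $\Lambda=3t$, and Lemma \ref{lem:frozen}(iii) completes the proof.
\end{proof}

\begin{remark}
Under (H3), the proof also bounds the work done before the support freezes. Put $\eta=\hat\mu/(3t)$. If $C^l=\dots=C^k$, then \eqref{Vdec} and \eqref{Vgap} yield $\|r^k\|^2\le4\kappa^2\eta^{-1}(1-\eta)^{k-l}\|r^l\|^2$. Hence the total number of indices with $\|r^k\|>\varepsilon$ is at most
\[
(N_*+1)\Big(1+\frac1\eta\log\Big(1+\frac{8\kappa^2t^2Z_*^2}{\eta\,\varepsilon^2}\Big)\Big).
\]
\end{remark}

\subsection{Convergence analysis of Algorithm \ref{alg:M}}
Here the proximal parameter may vary and may be smaller than $\rho$. Let $\sigma_0\in(0,w]$ satisfy $\|W_{C^k}^\dagger\|\le1/\sigma_0$ for all $k$. The choice $\sigma_0=\sigma$ is always valid. Then \eqref{sigma} for the sets $C^k$, and \eqref{res}, hold with $\sigma_0$ in place of $\sigma$. We assume
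\begin{equation}\label{par}
\rho\ge\frac{4L}{\sigma_0^2},\qquad \frac{4Lw^2}{\sigma_0^2}\le t_k\le\bar t<\infty,
\end{equation}
and put $\Lambda=5(\bar t+\rho w^2)$.

The parameter conditions of \cite[Lemma 3.15]{RX26} imply \eqref{par} with $L=\|H\|$ and $1/\sigma_0=\max_k\|W_{C^k}^\dagger\|$, since they require $\rho\ge t_k\ge4L(w^2+1)/\sigma_0^2$. This comparison leaves aside only the runs in which every $W_{C^k}$ is zero, and those are runs of a proximal point method for $q$. The next lemma extends the descent estimate of \cite{RX26} to nonquadratic $q$.

\begin{lemma}\label{lem:desc}
Under {\rm(H1)} and \eqref{par}, every $C=C^k$ satisfies
\begin{gather}
h_C(u^k)-h_C(u^{k+1})\ge\|r^k\|^2/\Lambda,\label{hdec}\\
q(Q_Cu)\le h_C(u)-\lambda(m-|C|)\le q(Q_Cu)+\tfrac58\rho\|W_Cu\|^2\qquad(u\in\R^n).\label{hsand}
\end{gather}
\end{lemma}
\begin{proof}
Inequality \eqref{hsand} follows from
\[
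\big|q(Q_Cu)-q(u)+\ip{P_Cu}{\nabla q(u)}\big|\le\tfrac L2\|P_Cu\|^2\le\tfrac\rho8\|W_Cu\|^2 .
\]
Write $v=g^{k+1}-g^k$ and $R=t_kI+\rho G$. By \eqref{opt}, $\rho G_ku^k-P_kg^k=-g^{k+1}-Rd^k$. Expanding $h_C$ and substituting this identity gives
\begin{align*}
h_C(u^{k+1})-h_C(u^k)={}&\big[q(u^{k+1})-q(u^k)-\ip{g^{k+1}}{d^k}\big]-\ip{P_ku^{k+1}}{v}\\
&-\|d^k\|_R^2+\tfrac\rho2\|W_Cd^k\|^2 .
\end{align*}
The bracket is at most $\frac L2\delta_k^2$. Applying $P_k$ to \eqref{opt2} gives $\rho G_ku^{k+1}=-P_k(v+S_kd^k)$, so
\[
|\ip{P_ku^{k+1}}{v}|\le\frac{L(L+t_k+\rho w^2)}{\rho\sigma_0^2}\,\delta_k^2\le\Big(\frac L4+\frac{t_k}2\Big)\delta_k^2 .
\]
Since $t_k\ge4L$, the decrease of $h_C$ is at least $\frac5{16}t_k\delta_k^2+\frac\rho2\|Wd^k\|^2\ge\frac5{16}\|d^k\|_R^2$. Finally, $r^k=-Rd^k-v$ and $\|v\|\le\frac14\|Rd^k\|$. Hence $\|r^k\|^2\le\frac{25}{16}\|R\|\,\|d^k\|_R^2$, which proves \eqref{hdec}.
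\end{proof}

A separation of the entries of $Wu^k$ into small and large ones can now be proved instead of assumed.

\begin{theorem}\label{thm:mono}
Assume {\rm(H1)} and \eqref{par}. In every run of Algorithm \ref{alg:M}, the set $C^k$ is eventually constant and $\sum_k\|r^k\|^2\le\Lambda(F(u^0)-\inf q)$. Every accumulation point $u^*$ of $\{u^k\}$ is a $\theta$-strong KKT point with $F(u^*)\le F(u^0)$.

Under {\rm(H3)}, or under {\rm(H2)} with constant $t_k$, the sequence $(u^k,y^k,z^k)$ converges, and $\lim u^k$ is a $\theta$-strong local minimizer. Under {\rm(H3)}, and in particular for least squares, the distance to the limit is
\[
O\Big(\big(1-\min\{\mu,\rho\sigma_0^2\}/\Lambda\big)^{k/2}\Big).
\]
\end{theorem}
\begin{proof}
The values $h_{C^k}(u^k)$ start at $F(u^0)$ and are at least $\inf q$ by \eqref{hsand}. By \eqref{mono} and \eqref{hdec}, they decrease by at least $\|r^k\|^2/\Lambda$ at each step. This gives the bound on the residuals. In particular, $r^k$, $a_k$ and $\delta_k$ tend to zero.

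For large $k$ we have $a_k\le\theta$, so $C^k\subseteq U:=\cT(u^k)$ and $P_U-P_k=Q_kP_U$. Condition \eqref{mono} then gives
\[
0\le h_U(u^k)-h_{C^k}(u^k)=-\ip{P_Uu^k}{Q_kg^k}-\frac\rho2\sum_{i\in U\setminus C^k}\big(\theta^2-(Wu^k)_i^2\big).
\]
The summands are nonnegative, and $\|P_Uu^k\|\le\sqrt m\,\theta/\sigma$. Consequently
\[
(Wu^k)_i^2\ge\theta^2-\frac{2\sqrt m\,\theta}{\rho\sigma}\|r^k\|\qquad(i\notin C^k).
\]
For large $k$, the entries of $Wu^k$ therefore have modulus below $\theta/3$ on $C^k$ and above $2\theta/3$ off $C^k$, while $\|Wd^k\|<\theta/3$. So $C^k$ is eventually equal to a fixed set $C$, and Lemma \ref{lem:frozen} applies. At an accumulation point, continuity of $h_C$ gives $F(u^*)=h_C(u^*)\le F(u^0)$.

Under (H3), let $V=h_C-\lambda(m-|C|)$ and $\hat\mu=\min\{\mu,\rho\sigma_0^2\}$. Since $Lp_k\le\xi_k/4$, inequality \eqref{hsand} gives, for large $k$,
\[
V(u^k)-q_C^*\le\frac{(\|Q_kg^k\|+\xi_k/4)^2}{2\mu}+\frac{5\xi_k^2}{8\rho\sigma_0^2}\le\frac{\|r^k\|^2}{\hat\mu}.
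\]
Together with \eqref{hdec}, this is \eqref{V}.
\end{proof}

\section{Examples and sharpness}\label{sec:4}
For fixed $W$, the right side of \eqref{t} has the order of $\rho+L^2/\rho$. Each of these two terms is needed. The first example shows that thresholding can cycle on a strongly convex least-squares problem when $t$ is small compared with $\rho$.

\begin{example}\label{ex:cycle}
Let
\[
W=W^{(1)}=\begin{pmatrix}1&0\\-1&1\\-3&4\end{pmatrix},\qquad G=\begin{pmatrix}11&-13\\-13&17\end{pmatrix}.
\]
There is $\varepsilon_0>0$ with the following property. Let $\lambda,\rho>0$, let $A$ be invertible, and suppose that $\|H\|<t\le\varepsilon_0\rho$. Then for suitable $b$ and $u^0$, the iterates $u^1,u^2,\dots$ of Algorithm \ref{alg:T} alternate between two distinct points.
\end{example}
\begin{proof}
Put $\alpha=\theta/19.5$ and $\bar g=(0,-19)^\top$, and choose $b$ with $A^\top b=-\rho\alpha\bar g$. In the variable $x=u/\alpha$ the threshold is $19.5$. With $\hat H=H/\rho$ and $\hat t=t/\rho$, Lemma \ref{lem:step} shows that the step for the set $C$ is the affine map
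\[
\Omega_C(x)=x-(G+\hat H+\hat tI)^{-1}\big(Q_C(\hat Hx+\bar g)+G_Cx\big).
\]

First set $\hat H=0$ and $\hat t=0$. The points $x'=(5,25)^\top$ and $x''=(14,33)^\top$ have
\[
Wx'=(5,20,85)^\top,\qquad Wx''=(14,19,90)^\top,
\]
so their threshold sets are $\{1\}$ and $\{1,2\}$, with strict inequalities. Direct calculation gives
\[
Q_{\{1\}}\bar g+G_{\{1\}}x'=\binom{5}{-19},\qquad
Q_{\{1,2\}}\bar g+G_{\{1,2\}}x''=\binom{-5}{19}=G(x''-x').
\]
Thus $\Omega_{\{1\}}(x')=x''$ and $\Omega_{\{1,2\}}(x'')=x'$. The point $x^0=\Omega_\emptyset^{-1}(x')=x'+G^{-1}\bar g$ has
\[
Wx^0=(5,20,85)^\top-\tfrac{19}{18}(13,-2,5)^\top .
\]
No entry vanishes, so $C^0=\emptyset$ and $x^1=x'$.

The linear part $I-G^{-1}G_C$ of $\Omega_C$ is self-adjoint for the inner product defined by $G$. Its spectrum lies in $[0,1]$, and in $[0,1)$ when $C=\{1,2\}$. Hence $\Omega_{\{1,2\}}\circ\Omega_{\{1\}}$ is a strict contraction in the corresponding norm. For small $(\hat H,\hat t)$, its fixed point $x'$, the point $x''=\Omega_{\{1\}}(x')$ and the point $x^0=\Omega_\emptyset^{-1}(x')$ depend continuously on $(\hat H,\hat t)$. All the strict inequalities persist, which proves the claim.
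\end{proof}

\begin{remark}
Replacing $(W,\rho,\beta)$ by $(sW,\rho/s^2,\beta/s^2)$ leaves $u^k$ unchanged. So for the fixed matrix $\varepsilon_0^{-1/2}W^{(1)}$, \emph{every} choice $\|H\|<t\le\rho$ admits a cycle for some observations. In the range $t\le\rho$ used in \cite{RX26}, the thresholding step therefore needs either a safeguard such as \eqref{mono} or assumptions that depend on the data, as in that paper.
\end{remark}

The second example shows that the term $L^2/\rho$ is needed for nonconvex $q$.

\begin{example}\label{ex:rot}
Let $W=W^{(2)}=(0\ \ 1)$, $\lambda>0$ and $L<t\le L^2/(9\rho)$. There are a function $q$ satisfying (H1) and a point $u^0$ for which the steps of Algorithm \ref{alg:T} stay bounded away from zero.
\end{example}
\begin{proof}
The assumption implies $\rho<t/9$. Put $\ell=\sqrt{2t\rho+\rho^2}$ and $H_0=\left(\begin{smallmatrix}\rho&\ell\\ \ell&0\end{smallmatrix}\right)$. Then $\|H_0\|\le\rho+\ell\le3\sqrt{t\rho}\le L$. Let $v_1,v_2$ be orthonormal eigenvectors of $H_0$, with eigenvalues $\eta_1,\eta_2$. Let $\chi$ be the even function with $\chi(0)=0$ and $\chi'(s)=\max\{0,\min\{s,2-s\}\}$ for $s\ge0$. The function
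\[
q(u)=\eta_1\chi(\ip{v_1}{u})+\eta_2\chi(\ip{v_2}{u})
\]
is bounded, has an $L$-Lipschitz gradient, and equals $\frac12\ip{u}{H_0u}$ on the unit ball.

Inside this ball and with $C^k=\{1\}$, equation \eqref{opt2} says that $u^{k+1}=\Theta u^k$, where
\[
\Theta=\begin{pmatrix}t+\rho&\ell\\ \ell&t+\rho\end{pmatrix}^{-1}\begin{pmatrix}t&0\\ \ell&t\end{pmatrix},
\qquad \det\Theta=1,\qquad \operatorname{tr}\Theta=2-\frac{\rho^2}{t^2}\in(-2,2).
\]
Thus $\Theta$ is similar to a nontrivial rotation. Take $u^0=(\varepsilon,0)^\top$, so that $C^0=\{1\}$. For small $\varepsilon>0$, all points $\Theta^ku^0$ have norm below $\min\{1,\theta\}$. By uniqueness in Lemma \ref{lem:step}, they are the iterates. The steps $\Theta^k(\Theta-I)u^0$ are bounded away from zero.
\end{proof}

\begin{theorem}\label{thm:sharp}
There are a matrix $W\in\R^{4\times4}$ and constants $0<c_1<c_2$ such that the following holds for all $L,\rho,\lambda>0$ and all $t>L$.

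{\rm(i)} If $t\ge c_2(L+\rho)^2/\rho$, then $r^k\to0$ in Algorithm \ref{alg:T} for every $q$ satisfying {\rm(H1)} and every $u^0$.

{\rm(ii)} If $t\le c_1(L+\rho)^2/\rho$, then $\liminf_k\|r^k\|>0$ for some such $q$ and $u^0$.
\end{theorem}
\begin{proof}
Let $W$ be block diagonal with blocks $W^{(1)}$ and $W^{(2)}$. Part (i) follows from Theorem \ref{thm:main}. For (ii), take $c_1=\frac14\min\{\varepsilon_0,\frac19\}$. Since $(L+\rho)^2/\rho\le4\max\{\rho,L^2/\rho\}$, either $t\le\varepsilon_0\rho$ or $t\le L^2/(9\rho)$. In the first case use Example \ref{ex:cycle} with $A=\sqrt L\,I$ and $\beta=0$. In the second case use Example \ref{ex:rot}. Let $q$ be independent of the other block of variables, and start that block at zero. The iteration decouples, and that block remains zero. The steps stay bounded away from zero for $k\ge1$, and so do the residuals, by \eqref{rd}.
\end{proof}

\section{Concluding remarks}\label{sec:5}
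For least-squares problems, the method with exact multipliers converges linearly for every transformation matrix, with no boundedness or gap assumption on its iterates. The thresholding version allows any penalty, and the monotone version covers the parameter range of \cite{RX26}.

The limit need not be a global minimizer. Problem \eqref{P} has many local minimizers already for $W=I$ \cite{N13}, and our theorems describe the behaviour of the iteration without ranking them. The sharpness in Theorem \ref{thm:sharp} concerns $L$ and $\rho$. We have not determined the best dependence on $W$, whose constants $\gamma$ and $1/\sigma$ may be large, nor whether the term $L^2/\rho$ is needed when $q$ is convex.

\end{document}
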